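# The Number of Communication Rounds in Domain Decomposition for Monotone Nonlinear Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how many rounds of communication an overlapping domain decomposition method needs to solve a strongly monotone elliptic equation with measurable coefficients to accuracy $\varepsilon$. Local computation is free. A round carries $M$ bits, where $M$ is at least a fixed power of $2\delta^{-1}\log(1/\varepsilon)$ and $\delta$ is the overlap. Let $L=\log(1/\varepsilon)/\log M$ be large. Uniformly over nested quasi-uniform meshes, $O(L)$ rounds suffice for Lipschitz fluxes, and $O(\log L)$ rounds suffice for fluxes with a Lipschitz Jacobian. Both orders are optimal among all algorithms, provided that the mesh is fine enough and there are two balls such that no subdomain meets both. For the continuous problem on a square, with such a decomposition and a symmetric Lipschitz Jacobian with spectrum in $[1/K,K]$, the best possible order of convergence per round is $\min\{2,(K+1)/(K-1)\}$.

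*2020 Mathematics Subject Classification.* 65N55, 65N30, 68Q11, 35J62.

*Key words and phrases.* Monotone elliptic problems, overlapping Schwarz methods, Newton's method, communication complexity, quasiconformal mappings.

## 1. Introduction

Cai and Dryja [7] analyzed two Schwarz algorithms for strongly monotone elliptic problems. A Richardson iteration with a Poisson preconditioner converges geometrically at a mesh-independent rate. A Newton-Krylov-Schwarz iteration converges locally quadratically if the Jacobian operator is uniformly Lipschitz in the energy norm. When the flux is nonlinear in the gradient, this hypothesis does not follow from smoothness of the flux. Later work includes nonlinear preconditioning [8, 12] and mesh-independent analyses of linearization methods [6, 13]. These results concern particular algorithms. In this paper we ask what the best algorithm can achieve. Can geometric convergence be improved under monotonicity alone? Is quadratic convergence the right goal for a smooth flux?

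Communication bounds for convex optimization go back to Tsitsiklis and Luo [22]; see also [1]. The closest lower bound known to us is that of Assadi, Karpov and Zhang [3] for intersecting two curves held by different parties. For linear elliptic equations, the localization of Målqvist and Peterseim [18] leads to a method with a single round. Nonlinear versions of their construction are studied in [16, 23], and dictionaries of local nonlinear solutions are used in [9]. We know of no earlier matching bounds for nonlinear elliptic problems.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain. Fix a nested sequence of uniformly shape regular, quasi-uniform triangulations with mesh sizes comparable to $2^{-l}$. Let $V\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on one of them, with largest element diameter $h$. We also allow $V=H_0^1(\Omega)$, and then put $h=0$. We write $a(u,v)=(\nabla u,\nabla v)$, $\|u\|_a^2=a(u,u)$, $Du=(u,\nabla u)$ and $\xi=(\xi_0,\xi')\in\mathbb R^{1+d}$. The problem is to find $u^*\in V$ with

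$$b(u^*,v):=\int_\Omega \mathbf a(x,Du^*)\cdot Dv\,dx=0\qquad\forall v\in V. \tag{1}$$

The load is included in the flux $\mathbf a$, which is only measurable in $x$. For a fixed $\Lambda\ge2$ we assume

(A1) $|\mathbf a(x,\xi)-\mathbf a(x,\zeta)|\le\Lambda|\xi-\zeta|$;

(A2) $(\mathbf a(x,\xi)-\mathbf a(x,\zeta))\cdot(\xi-\zeta)\ge\Lambda^{-1}|\xi'-\zeta'|^2$;

(A3) $\|\mathbf a(\cdot,0)\|_{L^2}\le\Lambda$.

Then $b$ is strongly monotone and Lipschitz with respect to $\|\cdot\|_a$, and (1) has a unique solution, with $\|u^*\|_a\le C$. We consider three classes:

- $\mathcal F$ consists of all fluxes satisfying (A1)–(A3).
- $\mathcal F_{\rm sm}$ consists of those for which $\partial_\xi\mathbf a$ exists and is $\Lambda$-Lipschitz in $\xi$.
- $\mathcal F_{\rm lin}$ consists of those that are affine in $\xi$.

Divide $\Omega$ into nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$, and let $\Omega_i'=\{x\in\Omega:\operatorname{dist}(x,\Omega_i)\le\delta\}$, where $h\le\delta\le1$ and $\delta>0$. Processor $i$ knows the geometry, the meshes, and $\mathbf a(x,\cdot)$ for $x\in\Omega_i'$. In one *round*, the processors simultaneously broadcast bit strings of prescribed lengths, with total length at most $M$. A message may be any function of the sender's data and of the earlier messages. At the end, processor $i$ outputs a function $u_i$ on $\Omega_i$. For a class $\mathcal G$, let $R(\mathcal G)$ be the least number of rounds with which some algorithm guarantees

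$$\sum_i\|u^*-u_i\|_{H^1(\Omega_i)}^2\le\varepsilon^2\qquad\text{for every flux in }\mathcal G.$$

Logarithms are to base 2. We assume throughout that

$$0<\varepsilon\le\tfrac12,\qquad M\ge\big(2\delta^{-1}\log(1/\varepsilon)\big)^{C_0},\qquad\text{and put}\quad L=\frac{\log(1/\varepsilon)}{\log M}. \tag{2}$$

Here $C_0$ is a sufficiently large constant. It depends only on $\Omega$, $\Lambda$ and the mesh sequence, as do the constants $c,C$ in Sections 2–4 unless stated otherwise. We call the decomposition *separated* if there are two balls $E_1,E_2$, with closures in $\Omega$, such that no $\Omega_i'$ meets both.

For a separated decomposition, $h\le h_0$ and large $L$, Theorems 1–3 give the following. The last column is for fixed $\delta$ and $\varepsilon\to0$.

| Class | Rounds | Rounds when $M$ is a power of $\log(1/\varepsilon)$ |
|---|---|---|
| $\mathcal F_{\rm lin}$ | at most 1 | at most 1 |
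| $\mathcal F_{\rm sm}$ | $\Theta(\log L)$ | $\Theta(\log\log(1/\varepsilon))$ |
| $\mathcal F$ | $\Theta(L)$ | $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ |

The upper bounds hold for every decomposition and need no initial guess. The threshold $h_0$ is independent of $\varepsilon$ and $M$. Thus, with polylogarithmic messages, no algorithm for $\mathcal F$ improves on the iteration count of the first method of [7] by more than a factor of order $\log\log(1/\varepsilon)$. Theorem 4 finds the sharp constant in the second row for a class of planar problems. It shows that mesh-independent quadratic convergence is impossible in this model once the ellipticity ratio exceeds 9.

These are results on communication alone. We do not bound the local work, and the algorithms are not proposed for practical use. The number of subdomains enters the upper bounds only through $\delta$ in (2).

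## 2. A Poisson-Schwarz Reduction

In this section we reduce (1), without communication, to a coarse system of mesh-independent size. We use a parameter $t$ with

$$0<t\le t_0,\qquad t^{1/4}\le\delta/\log(1/\varepsilon), \tag{3}$$

where $t_0$ is small enough to absorb fixed constants into powers of $t$. Every round below uses at most $t^{-C_1}$ bits, for a constant $C_1$. We therefore take $t=M^{-1/C_1}$, and (2) implies (3) if $C_0$ is large.

If $h\le t$, let $V_H\subset V$ be the space on the coarsest mesh of size $H\le t$. If $h>t$, let $V_H=V$ and $H=h$. In both cases $H\ge ct$ and $n_H:=\dim V_H\le Ct^{-3}$. For a vertex $z$ of this mesh, let $\phi_z$ be its hat function and $\omega_z$ the interior of its support. Interior vertices are called *nodes*. We identify $v\in V_H$ with its nodal vector and write $|v|$ for the maximum norm.

Let $\Pi:L^2(\Omega)\to V_H$ be elementwise $L^2$ projection onto affine functions, followed by averaging at the nodes. This is a projection. It is bounded on $L^2$ and on $W_0^{1,s}$ for $1<s<\infty$, and

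$$\|u-\Pi u\|_{L^2}\le CH\|u\|_a,\qquad |\Pi u(z)|\le CH^{-d/2}\|u\|_{L^2(\omega_z)}. \tag{4}$$

Put $W=V\cap\ker\Pi$. Following [18, 23], for $v\in V_H$ let $U(v)\in v+W$ be the unique function with $b(U(v),w)=0$ for all $w\in W$. Define the vector $S(v)$ by $S_z(v)=b(U(v),\phi_z)$. Then $v^*=\Pi u^*$ satisfies $U(v^*)=u^*$ and $S(v^*)=0$.

**Lemma 1.** *We have $|v^*|\le t^{-2}$. For $v,y\in V_H$, we have $\|U(v)-U(y)\|_a\le C\|v-y\|_a$ and*

$$t^5|v-y|\le|S(v)-S(y)|\le t^{-2}|v-y|,\qquad \|U(v)-U(y)\|_{H^1}\le t^{-2}|v-y|.$$

*Proof.* Let $e=U(v)-U(y)$. Since $e-(v-y)\in W$,

$$\Lambda^{-1}\|e\|_a^2\le b(U(v),v-y)-b(U(y),v-y)\le C\|e\|_a\|v-y\|_a .$$

Also $v-y=\Pi e$, so $\|e\|_a$ and $\|v-y\|_a$ are comparable. The middle expression is at most $|S(v)-S(y)|\sum_z|(v-y)(z)|$. The claims now follow from $\|\phi_z\|_a\le C$ and the following estimates for $v\in V_H$:

$$\|v\|_a\le Ct^{-1}|v|,\qquad |v|\le Ct^{-3/2}\|v\|_a,\qquad \sum_z|v(z)|\le Ct^{-3}\|v\|_a.\qquad\square$$

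To localize $U$, we run the first algorithm of [7] in $W$. The use of a Schwarz iteration for localization is due to Kornhuber, Peterseim and Yserentant [15]. For every vertex $z$, let $W_z=(I-\Pi)(V\cap H_0^1(\omega_z))$. Define $Q_z(u)\in W_z$ by $a(Q_z(u),w)=b(u,w)$ for all $w\in W_z$.

**Algorithm 1 (Localized Poisson-Schwarz).** Set $U_0(v)=v$ and

$$U_{m+1}(v)=U_m(v)-\lambda\sum_zQ_z(U_m(v)).$$

**Lemma 2.** *There are constants $\lambda>0$ and $\rho<1$ such that*

$$\|U_m(v)-U(v)\|_a\le C\rho^m(1+\|v\|_a).$$

*The restriction of $U_m(v)$ to a set depends only on $v$ and $\mathbf a$ within distance $4mH$ of that set.*

*Proof.* Let $I_h$ be nodal interpolation onto $V$, or the identity if $h=0$. Every $w\in W$ is the sum of the functions $w_z=(I-\Pi)I_h(\phi_zw)\in W_z$. By (4),

$$\sum_z\|w_z\|_a^2\le C\big(\|w\|_a^2+H^{-2}\|w\|_{L^2}^2\big)\le C\|w\|_a^2 .$$

Functions in $W_z$ are supported within distance $2H$ of $z$. This gives the locality statement and bounded overlap. Hence the sum $P$ of the $a$-orthogonal projections onto the $W_z$ has spectrum in $[c,C]$ on $W$.

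In the inner product $a(P^{-1}\cdot,\cdot)$, the function $\sum_zQ_z(v+w)$ represents the functional $b(v+w,\cdot)$ on $W$. It is therefore a strongly monotone Lipschitz function of $w$, and the iteration is a uniform contraction for a small fixed $\lambda$. Finally, $\|U(v)\|_a\le C(1+\|v\|_a)$ by (A3) and Lemma 1. $\square$

Put $\eta=\varepsilon t^{20}$, $\tilde U=U_m$ and $\tilde S_z(v)=b(\tilde U(v),\phi_z)$. We can choose $m\le C\log(1/\eta)$ so that

$$\|\tilde U(v)-U(v)\|_{H^1}+|\tilde S(v)-S(v)|\le\eta\qquad\text{whenever }|v|\le t^{-3}. \tag{5}$$

The number $\tilde S_z(v)$ depends only on the values of $v$ on a set $Y_z$ of nodes.

- If $h\le t$, then $(4m+2)H\le t^{1/2}/2$ by (3). We let $Y_z$ consist of the nodes within distance $t^{1/2}/2$ of $z$.
- If $h>t$, then $W=\{0\}$ and $\tilde U(v)=v$. We let $Y_z$ consist of the boundedly many nodes in $\overline{\omega_z}$.

Assign each node $z$ to a processor $i$ with $z\in\overline{\Omega_i}$, called its *owner*. In both cases the owner can evaluate $\tilde S_z$, and processor $i$ can evaluate $\tilde U$ on $\Omega_i$.

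Our algorithms maintain a vector $v$, known to all processors, and a bound $|v-v^*|\le\sigma$. They start from $v=0$ and $\sigma=t^{-2}$. They stop when $\sigma\le\varepsilon t^3$ and output $\tilde U(v)$, whose error is at most $t^{-2}\sigma+\eta\le\varepsilon$. Before they stop, $\eta\le t^{17}\sigma$, and (5) applies throughout the cube

$$\mathcal C=\{y\in V_H:|y-v|\le\sigma\},$$

which contains $v^*$. Every number that is broadcast has modulus at most $t^{-5}$ and is rounded to a multiple of $\eta$. By (3) it takes at most $t^{-1}$ bits.

## 3. A Schwarz List Method

In this section we show that one round reduces $\sigma$ by the factor $t$, for every flux in $\mathcal F$. A table of $\tilde S_z$ would be too long, because this function has too many arguments. The owner sends instead a short list of candidates for the solution near $z$. The list comes from repeated use of compactness on shrinking balls, in the spirit of the dimension bounds of Colding and Minicozzi [10].

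Extend functions by zero outside $\Omega$. We say that $u\in V$ *solves the equation in* a ball $B_r$ if $b(u,v)=0$ for all $v\in V$ supported in $B_r$.

**Lemma 3.** *For every $\theta>0$ there is a number $N_\theta$, independent of $h$ and $r$, with the following property. Let $8h\le r\le1$. Any set of solutions in $B_r$ with diameter at most $\Delta$ in $L^2(B_r)$ is a union of $N_\theta$ sets with diameter at most $\theta\Delta$ in $L^2(B_{r/2})$.*

*Proof.* Let $e=u-u'$ be the difference of two solutions, and let $\Sigma=\mathbf a(x,Du)-\mathbf a(x,Du')$. Take a cutoff $\chi$ equal to 1 on $B_{r/2}$, supported in $B_{3r/4}$, with $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2$. Testing with $I_h(\chi^2e)$ gives

$$\Lambda^{-1}\|\chi\nabla e\|_{L^2}^2\le\int\Sigma\cdot D\big(\chi^2e-I_h(\chi^2e)\big)-2\int\chi e\,\Sigma'\cdot\nabla\chi .$$

The first integral vanishes if $h=0$. Otherwise $e$ is affine on each element $\tau$, and as in [11],

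$$\|D(\chi^2e-I_h(\chi^2e))\|_{L^2(\tau)}\le Ch\big(r^{-2}\|e\|_{L^2(\tau)}+r^{-1}\|\chi\nabla e\|_{L^2(\tau)}\big).$$

Moreover $h\|\Sigma\|_{L^2(\tau)}\le C\|e\|_{L^2(\tau)}$, by (A1) and the inverse inequality. Young's inequality now yields

$$\|\nabla e\|_{L^2(B_{r/2})}\le Cr^{-1}\|e\|_{L^2(B_r)}.$$

Subtract one fixed member from the given set, and rescale to $r=\Delta=1$. The result lies in a fixed ball of $H^1(B_{1/2})$, which is precompact in $L^2(B_{1/2})$. $\square$

**Lemma 4.** *Let $\gamma=t^{10}\sigma$. The owner of $z$ can form a list of at most $t^{-C}$ vectors in $\mathcal C$, one of which differs from $v^*$ by at most $\gamma$ at every node of $Y_z$.*

*Proof.* If $h>t$, then $Y_z$ has bounded cardinality, and a grid of spacing $\gamma$ in these coordinates suffices.

Let $h\le t$ and $r=t^{1/4}/2$. Consider all $u\in V$ that solve the equation in $B_r(z)$ and satisfy

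$$\|u-\tilde U(v)\|_{L^2(B_r(z))}\le2t^{-2}\sigma .$$

The owner knows this set, because $r+t^{1/2}\le\delta$. It contains $u^*$, by Lemma 1 and (5).

Let $j$ be the largest integer with $2^{-j}r\ge t^{1/2}$, so that $t^{1/4}\le2^{-j}\le4t^{1/4}$. Apply Lemma 3 successively $j$ times with $\theta=2^{-60}$. This splits the set into $N_\theta^j\le t^{-C}$ parts. Each has diameter at most $4\theta^jt^{-2}\sigma\le Ct^{13}\sigma$ in $L^2(B_{t^{1/2}}(z))$.

Choose one $u$ from each part and list $\Pi u$. For the part containing $u^*$, (4) shows that $\Pi u$ differs from $v^*$ on $Y_z$ by at most $Ct^{23/2}\sigma\le\gamma$. Finally, clip each listed vector coordinatewise to $\mathcal C$. No coordinate moves away from $v^*$. $\square$

**Algorithm 2 (Schwarz List Step).**

1. The owner of each node $z$ forms the list of Lemma 4 and deletes every entry $y$ with $|\tilde S_z(y)|>t^{-2}\gamma+\eta$.
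2. It broadcasts the remaining entries.
3. By a common rule, all processors choose $v^+\in\mathcal C$ such that, for every $z$, $v^+$ is within $2\gamma$ on $Y_z$ of some entry broadcast for $z$.

**Theorem 1.** *For every flux in $\mathcal F$, Algorithm 2 is well defined, uses one round of at most $t^{-C}$ bits, and gives $|v^+-v^*|\le t\sigma$. Consequently, under (2),*

$$R(\mathcal F)\le C(1+L).$$

*Proof.* Let $y$ be an entry within $\gamma$ of $v^*$ on $Y_z$. Replacing its other coordinates by those of $v^*$ does not change $\tilde S_z(y)$. By Lemma 1 and (5), $y$ survives step 1. Hence $v^*$ is an admissible choice in step 3.

Any admissible $v^+$ is within $3\gamma$ on $Y_z$ of a surviving, unrounded entry $y$. Replace the other coordinates of $y$ by those of $v^+$. Lemma 1 and (5) then give

$$|S_z(v^+)|\le3t^{-2}\gamma+|\tilde S_z(y)|+\eta\le5t^{-2}\gamma .$$

This holds for every $z$, so $|v^+-v^*|\le5t^{-7}\gamma\le t\sigma$.

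There are $n_H$ lists, each with at most $t^{-C}$ vectors of $n_H$ numbers, which gives the bit count. The stopping criterion is met after $5+\lceil C_1L\rceil$ rounds. $\square$

## 4. A Newton-Schwarz Method

In this section we show that the reduced map $S$ is well approximated by affine maps when the flux is smooth in $\xi$. No regularity of $u^*$ is assumed. We use a finite difference form of Newton's method.

**Algorithm 3 (Newton-Schwarz Step).**

1. The owners broadcast $\tilde S(v)$, and $\tilde S(v+\sigma\phi_z)$ for every node $z$.
2. All processors form the affine map $\hat S$ that interpolates these values.
3. By a common rule, they choose $v^+$ to minimize $|\hat S|$ over $\mathcal C$.

This takes one round and at most $n_H(n_H+1)t^{-1}$ bits. Suppose that $S$ is within $\kappa_S$ of some affine map on $\mathcal C$. The broadcast values are then within $\kappa_S+2\eta$ of that map. Hence $|S-\hat S|\le(2n_H+2)(\kappa_S+2\eta)$ on $\mathcal C$. Comparing $v^+$ with $v^*$ and using Lemma 1, we obtain

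$$|v^+-v^*|\le t^{-9}(\kappa_S+\eta). \tag{6}$$

To bound $\kappa_S$ we need a form of Meyers' estimate [19] that is uniform in $h$.

**Lemma 5.** *There is a constant $p\in(2,3]$ with the following property. Let $A(x)$ be a measurable matrix field with $|A|\le\Lambda$ and $A\xi\cdot\xi\ge\Lambda^{-1}|\xi'|^2$. Then for $\psi\in V$,*

$$\|D\psi\|_{L^p}\le C\sup_{0\ne w\in V}\frac{|(AD\psi,Dw)|}{\|w\|_{L^2}}. \tag{7}$$

*Proof.* For a field $X=(X_0,X')$, let $u_X$ solve $\Delta u_X=\operatorname{div}X'$ with zero boundary values. On a bounded Lipschitz domain, $X\mapsto u_X$ is bounded from $L^s$ to $W_0^{1,s}$ for $3/2\le s\le3$ [14]. Let $\Pi_h$ be the analogue of $\Pi$ for $V$, or the identity if $h=0$. Then $PX=D\Pi_hu_X$ is a projection onto $DV$. Both $P$ and $P^*$ are uniformly bounded on $L^2$ and $L^3$.

The operator $\mathcal A=P^*AP+(I-P)^*(I-P)$ is bounded on both spaces and coercive on $L^2$. For a small fixed $\lambda'>0$, the norm of $I-\lambda'\mathcal A$ is at most $1-c$ on $L^2$ and at most $C$ on $L^3$. By the Riesz–Thorin theorem, it is at most $1-c/2$ on $L^p$ for some $p>2$. The Neumann series for $\mathcal A^{-1}$ thus converges on both $L^2$ and $L^p$.

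Normalize the supremum in (7) to 1. Then $(AD\psi,Dw)=(F,w)$ on $V$ for some $F$ with $\|F\|_{L^2}\le1$. The gradient of the Newtonian potential of $F$ gives a field $X$ with $(F,w)=(X,Dw)$ and $\|X\|_{L^3}\le C$. Since $\mathcal AD\psi=P^*X$, (7) follows. $\square$

We call $p\in(2,3]$ *admissible* for a class $\mathcal G\subset\mathcal F_{\rm sm}$ if (7) holds uniformly for the fields

$$A=\int_0^1\partial_\xi\mathbf a(x,Du+sDe)\,ds,\qquad\mathbf a\in\mathcal G,\quad u,e\in V,$$

and their transposes. Lemma 5 provides an admissible exponent for all of $\mathcal F_{\rm sm}$. The next lemma uses higher integrability to control a linearization error, an idea that also appears in homogenization [2].

**Lemma 6.** *Let $p$ be admissible for $\mathcal G$, let $q=p-1$, and let $\mathbf a\in\mathcal G$. For every $v\in V_H$ there is a linear map $S'(v)$ such that*

$$|S(v+y)-S(v)-S'(v)y|\le CH^{-p}\|y\|_a^{q}\qquad\forall y\in V_H.$$

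*Here $C$ also depends on the constant in (7).*

*Proof.* Let $u=U(v)$ and $A=\partial_\xi\mathbf a(x,Du)$. Let $\psi_z\in\phi_z+W$ satisfy $(ADw,D\psi_z)=0$ for all $w\in W$. Then $\|\psi_z\|_a\le C$. For every $w\in V$,

$$|(ADw,D\psi_z)|=|(AD\Pi w,D\psi_z)|\le CH^{-1}\|w\|_{L^2}.$$

Thus $\|D\psi_z\|_{L^p}\le CH^{-1}$ by (7).

The function $e=U(v+y)-U(v)$ satisfies $(\bar ADe,Dw)=0$ for $w\in W$, where $\bar A$ is the averaged Jacobian. The same argument and Lemma 1 give $\|De\|_{L^p}\le CH^{-1}\|y\|_a$.

Since $\psi_z-\phi_z$ and $e-y$ belong to $W$,

$$S_z(v+y)-S_z(v)=b(u+e,\psi_z)-b(u,\psi_z)=(ADy,D\psi_z)+(\mathcal E,D\psi_z),$$

where $\mathcal E=\mathbf a(x,Du+De)-\mathbf a(x,Du)-ADe$. The first term is linear in $y$. For the second, use

$$|\mathcal E|\le2\Lambda\min\{|De|,|De|^2\}\le2\Lambda|De|^{p-1}$$

and Hölder's inequality. $\square$

**Theorem 2.** *Assume (2). Then $R(\mathcal F_{\rm lin})\le1$. If $p$ is admissible for $\mathcal G\subset\mathcal F_{\rm sm}$, then*

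$$R(\mathcal G)\le\frac{\log(1+L)}{\log(p-1)}+C,$$

*where $C$ also depends on $p$ and on the constant in (7). In particular, $R(\mathcal F_{\rm sm})\le C+C\log(1+L)$.*

*Proof.* For an affine flux, $S$ is affine. Then (6), with $\kappa_S=0$, meets the stopping criterion in one round.

For $\mathbf a\in\mathcal G$, Lemma 6 and (6) show that Algorithm 3 replaces $\sigma$ by $\max\{t^{-C_2}\sigma^q,\varepsilon t^3\}$ for some constant $C_2$. Put $\hat\sigma=t^{-C_2/(q-1)}\sigma$. A bounded number of steps of Algorithm 2 gives $\hat\sigma\le t$. After that, each step of Algorithm 3 either stops the iteration or replaces $\hat\sigma$ by $\hat\sigma^q$. Hence $k$ such steps suffice when $q^k\ge3+C_1L$. $\square$

## 5. Lower Bounds for All Methods

In this section we show that the orders in Theorems 1 and 2 cannot be improved. The decomposition is assumed to be separated, and constants may now depend on $E_1$ and $E_2$.

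We use the pointer chasing problem. Two parties hold maps $\pi_1$ and $\pi_2$ of $\{0,\dots,T-1\}$ into itself, with $T$ even. Write $[\nu]=1$ for odd $\nu$ and $[\nu]=2$ for even $\nu$. Put $j_0=0$ and $j_\nu=\pi_{[\nu]}(j_{\nu-1})$. The following bound is due to Nisan and Wigderson [20]; a stronger one is proved in [24].

> *Any protocol with fewer than $n$ messages that announces the parity of $j_n$, correctly with probability at least $2/3$ on every input, exchanges at least $cT/n^2-Cn\log T$ bits in the worst case.*

We first encode the pointers in two real numbers. Fix $q\in[1,2]$ and a small constant $0<\kappa\le1/10$. Define

$$\beta_0=1,\qquad\beta_\nu=\kappa\beta_{\nu-1}^q/T\quad(1\le\nu\le n).$$

Then $T\sum_{\mu>\nu}\beta_\mu\le\beta_\nu/5$. Let $Z_\nu$ be the set of all sums $\sum i_\mu\beta_\mu$ over $1\le\mu\le\nu$ with $[\mu]=[\nu]$, where the digits $i_\mu$ range over $\{0,\dots,T-1\}$. Different digit strings give points at least $\beta_\nu$ apart. Each $z\in Z_\nu$ therefore has a well defined last digit $i_\nu(z)$.

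Let $\zeta$ be a smooth function supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. Put $\Phi_1\equiv\beta_1\pi_1(0)$ and

$$\Phi_\nu(s)=\beta_\nu\sum_{z\in Z_{\nu-1}}\pi_{[\nu]}(i_{\nu-1}(z))\,\zeta\Big(\frac{s-z}{\beta_{\nu-1}}\Big),\qquad2\le\nu\le n.$$

Finally, let $s_i=\sum_{[\nu]=i}j_\nu\beta_\nu$, and write $i'=3-i$.

**Lemma 7.** *The function $\Phi_\nu$ depends only on $\pi_{[\nu]}$, and:*

*(a) $|\Phi_\nu^{(l)}|\le C\kappa\beta_{\nu-1}^{q-l}$ for $l=0,1,2$;*

*(b) near any point, all but at most one of the $\Phi_\nu$ of a given parity are constant;*

*(c) $\Phi_\nu(s_{i'})=j_\nu\beta_\nu$ when $[\nu]=i$.*

*Proof.* The terms of each sum have disjoint supports, which gives (a). For $\nu\ge2$, the function $\Phi_\nu$ is locally constant within distance $\beta_{\nu-1}/4$ of $Z_{\nu-1}$. The supports of $\Phi_{\nu+2},\Phi_{\nu+4},\dots$ lie within distance $\beta_{\nu-1}/5$ of that set. This gives (b). The number $s_{i'}$ lies within $\beta_{\nu-1}/5$ of its truncation in $Z_{\nu-1}$, whose last digit is $j_{\nu-1}$. This gives (c), the case $\nu=1$ being immediate. $\square$

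We next realize these relations by an elliptic equation. Let $\mathbf a^0(\xi)$ be either $\xi$ or $(0,\xi')$, with associated bilinear form $b^0$. Fix unit vectors $\ell_1,\ell_2\in\mathbb R^{1+d}$. For each $\nu$, take a function $\chi_\nu$ vanishing outside $E_{[\nu]}$, and define $\psi_\nu\in V$ by

$$b^0(\psi_\nu,v)=\int\chi_\nu\,\ell_{[\nu]}\cdot Dv\qquad\forall v\in V. \tag{8}$$

Suppose that the following hold on $E_i$, for $i=1,2$, with constants independent of $T$, $n$ and $\kappa$.

(P1) For all $\nu$ with $[\nu]=i'$, the function $\ell_i\cdot D\psi_\nu$ equals one and the same function $w_i\ge c>0$.

(P2) For all $\nu$ with $[\nu]=i$, we have $|\chi_\nu|+|\ell_i\cdot D\psi_\nu|\le C\beta_{\nu-1}^{1-q}$.

For $x\in E_i$ put

$$\Theta_x(s)=s\,w_i(x)+\sum_{[\nu]=i}\Phi_\nu(s)\,\ell_i\cdot D\psi_\nu(x).$$

By Lemma 7, $|\Theta_x'-w_i|\le C\kappa\le w_i/2$ for small $\kappa$. So $\Theta_x$ is a smooth bijection of $\mathbb R$, and we can define $g$ and the flux on $E_i$ by

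$$g(x,\Theta_x(s))=\sum_{[\nu]=i}\chi_\nu(x)\Phi_\nu(s),\qquad\mathbf a(x,\xi)=\mathbf a^0(\xi)-g(x,\ell_i\cdot\xi)\,\ell_i. \tag{9}$$

Outside $E_1\cup E_2$ we set $\mathbf a=\mathbf a^0$. The flux on $E_i$ depends only on $\pi_i$. Primes on $g$ denote derivatives in its second argument.

**Lemma 8.** *We have $|g|+|g'|\le C\kappa$. Wherever $g''\ne0$, there is a $\nu$ with*

$$|g''|\le C\kappa\,|\chi_\nu(x)|\,\beta_{\nu-1}^{q-2}. \tag{10}$$

*For small $\kappa$, the solution of (1) is $u^*=\sum_\nu j_\nu\beta_\nu\psi_\nu$. From $\pi_1$ and an approximation of $Du^*$ with error $\varepsilon$ in $L^2(E_1)$, one can compute $s_2$ with error $C\varepsilon$.*

*Proof.* Lemma 7(a) and (P2) give $|g|\le C\kappa\sum_\nu\beta_{\nu-1}\le C\kappa$. Near any $s$, at most one $\Phi_\nu$ in (9) is nonconstant. For that $\nu$,

$$g'=\frac{\chi_\nu\Phi_\nu'}{\Theta_x'},\qquad g''=\frac{\chi_\nu\Phi_\nu''\,w_i}{(\Theta_x')^3}.$$

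This proves the derivative bounds.

For the stated $u^*$, (P1) and Lemma 7(c) give $\ell_i\cdot Du^*(x)=\Theta_x(s_{i'})$ on $E_i$. Hence $g(x,\ell_i\cdot Du^*)=\sum_{[\nu]=i}j_\nu\beta_\nu\chi_\nu$, and (1) follows from (8).

Finally, $s_2$ is the mean over $E_1$ of $\Theta_x^{-1}(\ell_1\cdot Du^*(x))$, and the maps $\Theta_x^{-1}$ are uniformly Lipschitz. $\square$

**Lemma 9.** *Assume (2). Suppose that a $k$-round algorithm reaches accuracy $\varepsilon$, with probability at least $2/3$, for each of the fluxes (9), for all $T$ and $n$. Then $L\le C(k+1)$ if $q=1$, and $L\le C_qq^k$ if $q>1$.*

*Proof.* If $k>M$, then $k>L$ by (2), and both conclusions hold. Assume $k\le M$.

Party 1 simulates the processors whose $\Omega_i'$ meets $E_1$, and party 2 simulates the others. By separation, each party has the data it needs. The $k$ simultaneous rounds can be carried out with $k+1$ alternating messages: message $l$ contains the sender's broadcasts of rounds $l-1$ and $l$. Party 1 then knows the output on $E_1$.

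Choose an even $n\in\{k+4,k+5\}$. If $C\varepsilon<\beta_n/2$, Lemma 8 lets party 1 identify $s_2\in Z_n$ and announce the parity of $j_n$. This protocol has at most $k+2$ messages and $kM+1$ bits. It contradicts the pointer chasing bound when $T=2(Mn)^{C'}$ for a suitable integer constant $C'$. Therefore

$$\log(1/\varepsilon)\le C+\log(1/\beta_n)=C+(1+q+\dots+q^{n-1})\log(T/\kappa).$$

Since $\log(T/\kappa)\le C\log M$, the lemma follows. $\square$

**Theorem 3.** *Let the decomposition be separated. There are constants $h_0,c,C>0$, independent of $\varepsilon$ and $M$, such that under (2) and for $0\le h\le h_0$,*

$$R(\mathcal F)\ge cL-C,\qquad R(\mathcal F_{\rm sm})\ge\log L-C .$$

*These bounds also hold for randomized algorithms with success probability $2/3$. They hold already for the semilinear equations $-\Delta u+u=g(x,u)$ in the respective classes.*

*Proof.* Take $\mathbf a^0(\xi)=\xi$ and $\ell_1=\ell_2=(1,0)$. For all $\nu$ with $[\nu]=i$, let $\chi_\nu$ be one fixed smooth, nonnegative, nonzero function $\chi^i$ supported in $E_i$. Then $\psi_\nu$ is the Galerkin approximation $\varphi_h$ of the solution $\varphi\in H_0^1$ of $-\Delta\varphi+\varphi=\chi^i$. The function $\varphi$ is smooth and strictly positive in $\Omega$.

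For $E\Subset E'\Subset\Omega$ and small $h>0$, the interior estimate of Schatz and Wahlbin [21] gives

$$\|\varphi-\varphi_h\|_{L^\infty(E)}\le C|\log h|\inf_{v\in V}\|\varphi-v\|_{L^\infty(E')}+C\|\varphi-\varphi_h\|_{L^2(E')}.$$

So $\varphi_h\to\varphi$ uniformly on $E_1\cup E_2$, and (P1) and (P2) hold uniformly for $h\le h_0$.

By Lemma 8, the fluxes (9) belong to $\mathcal F$ for small $\kappa$. For $q=2$ they belong to $\mathcal F_{\rm sm}$, by (10) and the boundedness of $\chi_\nu$. Apply Lemma 9 with $q=1$ and with $q=2$. $\square$

## 6. The Optimal Order of Convergence in the Plane

An iteration of order $q$ needs about $\log L/\log q$ rounds. Theorem 3 shows that the order is at most 2 on $\mathcal F_{\rm sm}$, and Theorem 2 attains some order above 1. In this section we determine the optimal order in two dimensions.

Let $\Omega=(0,1)^2$, $V=H_0^1(\Omega)$ and $K>1$. Let $\mathcal P_K$ be the class of equations $-\operatorname{div}\mathbf a(x,\nabla u)=0$, with $\mathbf a(x,\cdot):\mathbb R^2\to\mathbb R^2$, such that:

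- $\partial_\xi\mathbf a$ is symmetric, with eigenvalues in $[1/K,K]$;
- $\partial_\xi\mathbf a$ is 1-Lipschitz in $\xi$;
- $\|\mathbf a(\cdot,0)\|_{L^2}\le1$.

This is a subclass of $\mathcal F_{\rm sm}$ for $\Lambda=\max\{2,K\}$.

The upper bound rests on Astala's area distortion theorem [4], in the form proved by Astala, Iwaniec and Saksman [5]:

> *Let $0<\mu<1$ and $2\le p<1+1/\mu$. If $f\in H^1(\mathbb C)$ has compact support and $|f_{\bar z}|\le\mu|f_z|+\omega$ with $\omega\ge0$, then $\|\nabla f\|_{L^p}\le C(\mu,p)\|\omega\|_{L^p}$.*

Its application to conductivity equations is standard; see [17]. We include the form we need.

**Lemma 10.** *Every $p\in(2,3]$ with $p<2K/(K-1)$ is admissible for $\mathcal P_K$.*

*Proof.* Let $\psi\in H_0^1$ solve $-\operatorname{div}A\nabla\psi=F$, where $\|F\|_{L^2}\le1$ and $A$ is symmetric with spectrum in $[1/K,K]$. By odd reflection of $\psi$ and $F$, an equation of the same kind holds in $(-1,2)^2$. There we write $F=-\operatorname{div}X$ with $\|X\|_{L^p}\le C$. Then $A\nabla\psi-X=(\partial_2w,-\partial_1w)$ for a function $w$ of mean zero.

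Put $\mu=(K-1)/(K+1)$, so that $|(I-A)\xi|\le\mu|(I+A)\xi|$. The function $f=\psi+\mathrm iw$ satisfies

$$|f_{\bar z}|\le\mu|f_z|+|X|,\qquad\|f\|_{L^p}\le C\|f\|_{H^1}\le C.$$

Multiply $f$ by a cutoff equal to 1 on $\Omega$ and apply the quoted theorem. It applies because $1+1/\mu=2K/(K-1)$. $\square$

For the lower bound we place successive pointers in smaller and smaller discs. The discs are centered at a singularity of the radial type found by Meyers [19].

**Theorem 4.** *Let $\Omega=(0,1)^2$, $V=H_0^1(\Omega)$ and $K>1$, and fix a separated decomposition. Put*

$$q_K=\min\Big\{2,\frac{K+1}{K-1}\Big\}.$$

*Then, as $L\to\infty$ subject to (2),*

$$R(\mathcal P_K)=(1+o(1))\,\frac{\log L}{\log q_K}.$$

*The lower bound also holds for randomized algorithms with success probability $2/3$.*

*Proof.* The upper bound follows from Theorem 2 and Lemma 10 by letting $p-1$ increase to $q_K$. We prove the lower bound in three steps.

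*Step 1: dipoles.* Let $G(y,z)$ be the Dirichlet Green's function of $-\Delta$ on $\Omega$. Its mixed Hessian is real analytic off the diagonal and unbounded near it, so it does not vanish on any open set. Hence there are points $x_i\in E_i$ and unit vectors $e_i$ with

$$(e_1\cdot\nabla_y)(e_2\cdot\nabla_z)G(x_1,x_2)>0.$$

Put

$$\varphi_i(y)=e_i\cdot\nabla_zG(y,x_i)=\frac{e_i\cdot(y-x_i)}{2\pi|y-x_i|^2}+\text{a function harmonic in }\Omega .$$

By the symmetry of $G$, we may shrink $E_i$ to a disc $B_{r_0}(x_i)$ on which $e_i\cdot\nabla\varphi_{i'}\ge c>0$.

Take $\mathbf a^0(\xi)=(0,\xi')$ and $\ell_i=(0,e_i)$. For $[\nu]=i$ and a radius $\varrho_\nu\le r_0$, let $\chi_\nu$ equal $1/(\pi\varrho_\nu^2)$ on $B_{\varrho_\nu}(x_i)$ and zero elsewhere. The solution $\psi_\nu$ of (8) is obtained from $\varphi_i$ by replacing $|y-x_i|^2$ with $\max\{|y-x_i|,\varrho_\nu\}^2$. Indeed, this function is harmonic off the circle $|y-x_i|=\varrho_\nu$. Across the circle, with outer normal $\mathbf n$, its normal derivative drops by $e_i\cdot\mathbf n/(\pi\varrho_\nu^2)$.

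In particular $\psi_\nu=\varphi_i$ on $E_{i'}$, which gives (P1). On $E_i$ we have

$$|\chi_\nu|+|\nabla\psi_\nu|\le C\varrho_\nu^{-2}. \tag{11}$$

*Step 2: the case $K\le3$.* Take $q=2$ and $\varrho_\nu=r_0$. Then (P2) holds. By Lemma 8, the Jacobian $I-g'e_i\otimes e_i$ of (9) is symmetric, and $|g|+|g'|+|g''|\le C\kappa$. The flux thus belongs to $\mathcal P_K$ for small $\kappa$. Lemma 9 gives $R(\mathcal P_K)\ge\log L-C$.

*Step 3: the case $K>3$.* Fix $K'\in(3,K)$ and take

$$q=\frac{K'+1}{K'-1},\qquad\varrho_\nu=r_0\,\beta_{\nu-1}^{(q-1)/2}.$$

Then (11) gives (P2). Denote the flux (9) by $\hat{\mathbf a}(y,\cdot)$. By (10), wherever $g''\ne0$ there is a $\nu$ with

$$|y-x_i|\le\varrho_\nu\qquad\text{and}\qquad|g''|\le C\kappa/\beta_{\nu-1}. \tag{12}$$

A change of variables removes this large second derivative. Let $\Psi$ be the identity outside the two discs, and on $E_i$ let

$$\Psi(x)=x_i+\alpha(x)(x-x_i),\qquad\alpha(x)=\big(|x-x_i|/r_0\big)^{1/K'-1}.$$

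This map takes $E_i$ onto itself. There its derivative $J$ is symmetric, with eigenvalues $\alpha/K'$ and $\alpha$. So $(\det J)J^{-2}$ has eigenvalues $K'$ and $1/K'$. Thus $\Psi$ is quasiconformal, and composition with $\Psi$ is an isomorphism of $H_0^1(\Omega)$. Define

$$\mathbf a(x,\xi)=(\det J)\,J^{-1}\,\hat{\mathbf a}\big(\Psi(x),J^{-1}\xi\big).$$

The solution for $\mathbf a$ is the solution for $\hat{\mathbf a}$ composed with $\Psi$.

The Jacobian $\partial_\xi\mathbf a$ is symmetric, with eigenvalues between $(1-C\kappa)/K'$ and $(1+C\kappa)K'$. Changing variables gives $\|\mathbf a(\cdot,0)\|_{L^2}\le C\kappa$. Also $|\partial_\xi^2\mathbf a|\le C\alpha^{-1}|g''|$. At a point $y=\Psi(x)$ satisfying (12),

$$\alpha^{-1}=\big(|y-x_i|/r_0\big)^{K'-1}\le\beta_{\nu-1}^{(q-1)(K'-1)/2}=\beta_{\nu-1}.$$

Hence $|\partial_\xi^2\mathbf a|\le C\kappa$, and $\mathbf a\in\mathcal P_K$ for small $\kappa$.

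The flux on $E_i$ still depends only on $\pi_i$. The change of variables alters $L^2$ errors of gradients by a bounded factor. The proof of Lemma 9 therefore applies and gives

$$R(\mathcal P_K)\ge\frac{\log L}{\log q}-C,$$

with $C$ depending on $K'$. Letting $K'$ increase to $K$ completes the proof. $\square$

For given $\varepsilon$, $M$ and $k$, this lower bound uses only finitely many fluxes. Their Galerkin solutions converge as $h\to0$. The bound therefore also holds, with $2\varepsilon$ in place of $\varepsilon$, on every mesh that is fine enough in terms of $\varepsilon$ and $M$. Thus, when the ellipticity ratio $K^2$ exceeds 9, no method with messages of length polylogarithmic in $1/\varepsilon$ and independent of $h$ converges quadratically per round, uniformly over meshes and over $\mathcal P_K$.

## References

1. Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Adv. Neural Inf. Process. Syst. 28 (2015).
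2. S. Armstrong, S. J. Ferguson and T. Kuusi, *Homogenization, linearization, and large-scale regularity for nonlinear elliptic equations*, Comm. Pure Appl. Math. 74 (2021).
3. S. Assadi, N. Karpov and Q. Zhang, *Distributed and streaming linear programming in low dimensions*, Proc. ACM PODS (2019).
4. K. Astala, *Area distortion of quasiconformal mappings*, Acta Math. 173 (1994).
5. K. Astala, T. Iwaniec and E. Saksman, *Beltrami operators in the plane*, Duke Math. J. 107 (2001).
6. P. Bringmann, M. Brunner and D. Praetorius, *Newton's method in adaptive iteratively linearized FEM*, arXiv:2512.19357.
7. X.-C. Cai and M. Dryja, *Domain decomposition methods for monotone nonlinear elliptic problems*, Contemp. Math. 180 (1994).
8. X.-C. Cai and D. E. Keyes, *Nonlinearly preconditioned inexact Newton algorithms*, SIAM J. Sci. Comput. 24 (2002).
9. S. Chen, Q. Li, J. Lu and S. J. Wright, *Manifold learning and nonlinear homogenization*, arXiv:2011.00568.
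10. T. H. Colding and W. P. Minicozzi II, *Harmonic functions on manifolds*, Ann. of Math. 146 (1997).
11. A. Demlow, J. Guzmán and A. H. Schatz, *Local energy estimates for the finite element method on sharply varying grids*, Math. Comp. 80 (2011).
12. V. Dolean, M. J. Gander, W. Kheriji, F. Kwok and R. Masson, *Nonlinear preconditioning: how to use a nonlinear Schwarz method to precondition Newton's method*, SIAM J. Sci. Comput. 38 (2016).
13. P. Heid and T. P. Wihler, *Adaptive iterative linearization Galerkin methods for nonlinear problems*, Math. Comp. 89 (2020).
14. D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal. 130 (1995).
15. R. Kornhuber, D. Peterseim and H. Yserentant, *An analysis of a class of variational multiscale methods based on subspace decomposition*, Math. Comp. 87 (2018).
16. M. G. Larson and A. Persson, *Energy and localization of nonlinear multiscale manifold methods*, arXiv:2611.36640.
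17. F. Leonetti and V. Nesi, *Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton*, J. Math. Pures Appl. 76 (1997).
18. A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp. 83 (2014).
19. N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa 17 (1963).
20. N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. 22 (1993).
21. A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp. 31 (1977).
22. J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity 3 (1987).
23. B. Verfürth, *Numerical homogenization for nonlinear strongly monotone problems*, IMA J. Numer. Anal. 42 (2022).
24. A. Yehudayoff, *Pointer chasing via triangular discrimination*, Combin. Probab. Comput. 29 (2020).
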